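# A Short Proof of Local Quadratic Convergence for Fast Kernel-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

FastKICA, due to Shen, Jegelka and Gretton, separates independent sources by minimising a sum of pairwise Hilbert-Schmidt Independence Criterion (HSIC) scores over the orthogonal group, using a diagonal approximation to the Hessian. Its main guarantee is local quadratic convergence in the population setting. We give a short, self-contained proof of this result. The contrast is the squared norm of a residual that vanishes at independence, and a single first derivative of this residual determines the local behaviour of the algorithm. It shows that the Hessian at independence is diagonal, and it reduces nondegeneracy to the differential equation $f'(t)=-tf(t)$. The approximate Hessian is the same squared norm as the true one, evaluated on the current marginals. No densities, and no moments beyond the second, are required of the sources.

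**Index Terms**

Independent component analysis, Hilbert-Schmidt independence criterion, characteristic functions, zero-residual least squares, local quadratic convergence.

## I. INTRODUCTION

Independent Component Analysis (ICA) seeks to undo an unknown linear mixing of independent signals [1]. Once the data are whitened, the unknown is an orthogonal matrix, which can be estimated by minimising a measure of dependence between the outputs. Kernel measures [2], [3] are attractive here because they need no model of the source distributions.

One such measure is the Hilbert-Schmidt Independence Criterion (HSIC) [3]. For a Gaussian kernel it coincides with Feuerverger's weighted distance between a joint characteristic function and the product of its marginals [4]. Distances of this type were applied to ICA by Eriksson and Koivunen [5], and Chen and Bickel [6] established $\sqrt n$-consistency of the resulting estimator. More recently, Starck [7] expressed the asymptotic covariance of such estimators through first derivatives of the characteristic function residual. Related work uses distance covariance [8], [9].

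On the optimisation side, Shen, Jegelka and Gretton [10], [11] introduced FastKICA, an approximate Newton-like method for the pairwise HSIC contrast. Like the methods of [12], [13] for other contrasts, it exploits the simple form of the Hessian at independence. The main theoretical result of [11] is that FastKICA converges locally quadratically to a correct unmixing matrix [11, Corollary 1]. This rests on the Hessian at that matrix being nondegenerate [11, Lemma 1] and diagonal [11, (16)–(17)].

The only earlier proof we know is the one in [11]. It expands the second derivative of the contrast into nine terms and evaluates each at independence in an appendix. It then calls on a second computation of the same kind to differentiate the iteration, and concludes with an external fixed point lemma. Nondegeneracy is inferred from strictness of the minimum. Strictness alone gives only a semidefinite Hessian, as $\varepsilon\mapsto\varepsilon^4$ shows, so that step needs a further argument.

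In the present note we obtain all three statements by differentiating the residual once, rather than expanding the second derivative of the contrast. The proof uses only calculus and elementary properties of characteristic functions. In particular, it needs neither the identifiability theorem of ICA nor the theory of universal kernels.

Several ingredients are classical. The residual is that of [4]–[7]. The principle that first derivatives determine the Hessian of a zero-residual least squares problem underlies the Gauss-Newton method [14, Section 10.3]. Our nondegeneracy argument is an infinitesimal form of the Herschel-Maxwell characterisation of the Gaussian law (see [15, Section III.4]). What we add is the identification of both the Hessian at independence and the FastKICA approximation with the squared norm of one two-term function, and the short proof that results.

Section II fixes the model, the contrast and the algorithm. Section III treats the contrast at independence. Section IV identifies the approximate Hessian and proves the convergence theorem.

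## II. PRELIMINARIES: ICA, HSIC AND THE FASTKICA ITERATION

### A. The Whitened ICA Model

Let $s\in\mathbb R^m$, $m\ge2$, have independent components with zero mean and unit variance, at most one of them Gaussian. The whitened observation $w$ is the image of $s$ under an orthogonal matrix. For $X=[x_1,\dots,x_m]$ in the orthogonal group $O(m)$, the estimated sources are

$$y=X^\top w. \tag{1}$$

Each $y_i$ has zero mean and unit variance. We call $X^*\in O(m)$ a *correct unmixing matrix* if $X^{*\top}w$ equals $s$ up to the order and signs of its components.

As in the convergence theorem of [11], all expectations are population expectations. Let $w_k,w_l$ be independent copies of $w$, and let $\mathbb E_k$, $\mathbb E_l$ and $\mathbb E$ denote expectation over the first, the second, and both. We write

$$y_{ki}=x_i^\top w_k,\qquad y_{li}=x_i^\top w_l,\qquad \bar y_i=y_{ki}-y_{li}.$$

### B. The HSIC-Based Contrast as a Squared Norm

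The analysis in [11] is for the Gaussian kernel of arbitrary width $\lambda>0$,

$$\phi(a)=\exp\Big(-\frac{a^2}{2\lambda^2}\Big)=\int e^{\mathrm ita}\,\rho(dt), \tag{2}$$

where $\rho$ is the normal law $N(0,\lambda^{-2})$ and $\mathrm i=\sqrt{-1}$. The contrast is

$$H(X)=\sum_{i<j}\Big\{\mathbb E[\phi(\bar y_i)\phi(\bar y_j)]+\mathbb E[\phi(\bar y_i)]\,\mathbb E[\phi(\bar y_j)]-2\,\mathbb E_k\big[\mathbb E_l[\phi(\bar y_i)]\,\mathbb E_l[\phi(\bar y_j)]\big]\Big\}. \tag{3}$$

Let $\chi(\xi)=\mathbb E[e^{\mathrm i\xi^\top w}]$, so that $f_i(t)=\chi(tx_i)$ is the characteristic function of $y_i$. For $i<j$, define

$$R_{ij}(X)(t,u)=\chi(tx_i+ux_j)-f_i(t)f_j(u), \tag{4}$$

$$V_{ij}(X)(t,u)=u\,f_i'(t)f_j(u)-t\,f_i(t)f_j'(u). \tag{5}$$

We regard these as elements of $\mathcal L=L^2(\rho\otimes\rho;\mathbb C)$, with real inner product $\langle g,h\rangle=\operatorname{Re}\iint g\bar h\,d\rho\,d\rho$ and norm $\|\cdot\|$. Expanding the square of (4) gives

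$$|R_{ij}(X)(t,u)|^2=\mathbb E[e^{\mathrm it\bar y_i}e^{\mathrm iu\bar y_j}]+\mathbb E[e^{\mathrm it\bar y_i}]\,\mathbb E[e^{\mathrm iu\bar y_j}]-2\operatorname{Re}\mathbb E_k\big[\mathbb E_l[e^{\mathrm it\bar y_i}]\,\mathbb E_l[e^{\mathrm iu\bar y_j}]\big].$$

Integrating with (2), we recover the well-known representation

$$H(X)=\sum_{i<j}\|R_{ij}(X)\|^2. \tag{6}$$

We next record the smoothness we need. Formulas (3)–(6) make sense for all $X\in\mathbb R^{m\times m}$. Since $w$ has finite second moments, $\chi$ is $C^2$ with bounded derivatives up to order two. Also, $f_i'(t)=x_i^\top\nabla\chi(tx_i)$. Thus the partial derivatives in $X$ of (4) up to order two, and of (5) up to order one, are continuous. For $X$ in a bounded set they are bounded by a constant multiple of $1+t^2+u^2$, which belongs to $\mathcal L$. By dominated convergence,

$$R_{ij}\in C^2(\mathbb R^{m\times m};\mathcal L),\qquad V_{ij}\in C^1(\mathbb R^{m\times m};\mathcal L). \tag{7}$$

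### C. The FastKICA Iteration on $O(m)$

Let $\mathfrak{so}(m)$ be the space of skew-symmetric matrices $\Omega=(\omega_{ij})$. It has the basis $J_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, where the $e_i$ are the coordinate vectors. The map $\Omega\mapsto X\exp(\Omega)$ parametrises a neighbourhood of $X$ in $O(m)$. In these coordinates, the gradient of $H$ at $X$ has entries

$$q_{ij}(X)=\mathrm DH(X)(XJ_{ij}). \tag{8}$$

In place of the Hessian, FastKICA uses the diagonal matrix with entries $\Delta_{ij}(X)=\kappa_{ij}+\kappa_{ji}$, where

$$
\begin{aligned}
\kappa_{ij}={}&2\,\mathbb E_k\big[\mathbb E_l[\bar y_i]\,\mathbb E_l[\phi'(\bar y_i)]\big]\;\mathbb E_k\big[\mathbb E_l[\bar y_j]\,\mathbb E_l[\phi'(\bar y_j)]\big]\\
&+\mathbb E[\phi''(\bar y_i)]\;\mathbb E\big[\big(\bar y_j^2+2-2\,\mathbb E_l[\bar y_j^2]\big)\phi(\bar y_j)\big]\\
&-\mathbb E[\bar y_i\phi'(\bar y_i)]\;\mathbb E[\bar y_j\phi'(\bar y_j)].
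\end{aligned}\tag{9}
$$

This is the definition [11, (21)], with its three middle terms collected on one line. One iteration is the map

$$\mathcal A(X)=X\exp\big(\widetilde\Omega(X)\big),\qquad \widetilde\Omega(X)=-\sum_{i<j}\frac{q_{ij}(X)}{\Delta_{ij}(X)}\,J_{ij}. \tag{10}$$

To match signs with [11], note that the quantity $\tau_{ij}$ defined there is $x_j^\top\partial H/\partial x_i$. Hence $-q_{ij}=\tau_{ij}-\tau_{ji}$, and (10) is exactly the iteration [11, (22)–(23)].

## III. THE CONTRAST AT A CORRECT UNMIXING MATRIX

Fix a correct unmixing matrix $X^*$. After relabelling the sources and changing their signs, we have $w=X^*s$. The substitution $(w,X)\mapsto(X^{*\top}w,X^{*\top}X)$ preserves $y$ and Frobenius distances, and commutes with the iteration (10). We therefore assume from now on that

$$X^*=I,\qquad w=s.$$

The first lemma says that, to first order, the residual of a pair responds only to the rotation in the plane of that pair.

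**Lemma 1:** For all $i<j$ and $\Omega\in\mathfrak{so}(m)$,

$$R_{ij}(I)=0,\qquad \mathrm DR_{ij}(I)\,\Omega=\omega_{ij}V_{ij}(I). \tag{11}$$

*Proof:* At $X=I$, the $f_\alpha$ are the characteristic functions of the sources. Thus $\chi(\xi)=\prod_\alpha f_\alpha(\xi_\alpha)$, with $f_\alpha(0)=1$ and $f_\alpha'(0)=0$. It follows that $R_{ij}(I)=0$, and that at $\xi=te_i+ue_j$,

$$\nabla\chi(\xi)=f_i'(t)f_j(u)\,e_i+f_i(t)f_j'(u)\,e_j.$$

The first term of (4) is $\chi(X\xi)$. Since $\omega_{ii}=\omega_{jj}=0$ and $\omega_{ji}=-\omega_{ij}$, its derivative at $I$ in the direction $\Omega$ is

$$\nabla\chi(\xi)^\top\Omega\,\xi=\omega_{ij}\big(u\,f_i'(t)f_j(u)-t\,f_i(t)f_j'(u)\big).$$

This expression vanishes when $u=0$ and when $t=0$. So both marginals $\chi(tx_i)$ and $\chi(ux_j)$ have derivative zero, and the second term of (4) contributes nothing. ■

**Lemma 2:** For all $i<j$, we have $\|V_{ij}(I)\|>0$.

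*Proof:* Suppose the norm is zero. The function (5) is continuous and $\rho\otimes\rho$ has full support, so

$$u\,f_i'(t)f_j(u)=t\,f_i(t)f_j'(u)\qquad\text{for all }t,u\in\mathbb R.$$

Differentiate in $u$ at $u=0$. Since $f_j(0)=1$ and $f_j''(0)=-1$, we obtain $f_i'(t)=-tf_i(t)$. With $f_i(0)=1$, this gives $f_i(t)=e^{-t^2/2}$. By symmetry, $f_j(u)=e^{-u^2/2}$. Two sources are then Gaussian, contrary to assumption. ■

Now differentiate (6) along the curve $\exp(\varepsilon\Omega)$. At $\varepsilon=0$, every term containing an undifferentiated residual vanishes. By Lemma 1,

$$\frac{\mathrm d}{\mathrm d\varepsilon}H(\exp(\varepsilon\Omega))\Big|_{\varepsilon=0}=0,\qquad \frac{\mathrm d^2}{\mathrm d\varepsilon^2}H(\exp(\varepsilon\Omega))\Big|_{\varepsilon=0}=\sum_{i<j}2\|V_{ij}(I)\|^2\,\omega_{ij}^2. \tag{12}$$

Thus $X^*$ is a critical point with diagonal Hessian, and this Hessian is positive definite by Lemma 2.

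## IV. FASTKICA AND ITS LOCAL CONVERGENCE

### A. The Approximate Hessian as a Squared Norm

We first show that the approximate Hessian is the coefficient in (12), evaluated at the current point.

**Lemma 3:** For every $X\in O(m)$ and all $i<j$,

$$\Delta_{ij}(X)=2\|V_{ij}(X)\|^2. \tag{13}$$

*Proof:* We define three real numbers for each $i$. Their integral forms follow from Fubini's theorem, using $f_i'(t)=\mathbb E[\mathrm i y_ie^{\mathrm ity_i}]$ and (2) with its first two derivatives:

$$
\begin{aligned}
\zeta_i&:=\mathbb E[y_{ki}\,y_{li}\,\phi(\bar y_i)]=\int|f_i'(t)|^2\,\rho(dt),\\
b_i&:=\mathbb E[y_{ki}\,\phi'(\bar y_i)]=\int t\,f_i'(t)\overline{f_i(t)}\,\rho(dt),\\
c_i&:=-\mathbb E[\phi''(\bar y_i)]=\int t^2|f_i(t)|^2\,\rho(dt).
\end{aligned}
$$

Expanding the square of (5) therefore gives

$$\|V_{ij}(X)\|^2=c_i\zeta_j+c_j\zeta_i-2b_ib_j. \tag{14}$$

We now read off the three lines of (9), using that $\phi$ is even and $\phi'$ is odd.

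- Since $\mathbb E_l[\bar y_i]=y_{ki}$, the first line is $2b_ib_j$.
- Since $\mathbb E_l[\bar y_j^2]=y_{kj}^2+1$, the factor multiplying $\phi(\bar y_j)$ in the second line is $y_{lj}^2-y_{kj}^2-2y_{kj}y_{lj}$. The contributions of the two squares cancel on exchanging $k$ and $l$, so this line is $2c_i\zeta_j$.
- The same exchange gives $\mathbb E[\bar y_i\phi'(\bar y_i)]=2b_i$, so the third line is $-4b_ib_j$.

Hence $\kappa_{ij}=2(c_i\zeta_j-b_ib_j)$, and $\kappa_{ij}+\kappa_{ji}$ is twice (14). ■

### B. Local Quadratic Convergence

Part (a) of the following theorem contains [11, Lemma 1] and the formula [11, (16)–(17)]. Part (b) is [11, Corollary 1].

**Theorem 1:** Let $X^*$ be a correct unmixing matrix for the model of Section II-A.

(a) $X^*$ is a nondegenerate critical point of $H$ on $O(m)$. The Hessian at $X^*$ is diagonal in the basis $\{X^*J_{ij}\}_{i<j}$, with entries $\Delta_{ij}(X^*)>0$.

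(b) There are $r,C>0$ such that, for every $X\in O(m)$ with $\|X-X^*\|_{\mathrm F}\le r$, the iterate $\mathcal A(X)$ is defined and

$$\|\mathcal A(X)-X^*\|_{\mathrm F}\le C\,\|X-X^*\|_{\mathrm F}^2. \tag{15}$$

Started at any such $X$, FastKICA converges quadratically to $X^*$.

*Proof:* Take $X^*=I$ as before. Part (a) follows from (12) and Lemmas 2 and 3.

For (b), write $X\in O(m)$ near $I$ as $X=\exp(\Omega)$, with $\Omega\in\mathfrak{so}(m)$ and $\delta=\|\Omega\|_{\mathrm F}$ small. By (7), Lemma 1 and Taylor's theorem, the following hold in $\mathcal L$ for all $\alpha<\beta$ and $i<j$:

$$R_{\alpha\beta}(X)=\omega_{\alpha\beta}V_{\alpha\beta}(I)+\mathcal O(\delta^2),\qquad \mathrm DR_{\alpha\beta}(X)(XJ_{ij})=(J_{ij})_{\alpha\beta}V_{\alpha\beta}(I)+\mathcal O(\delta).$$

Here $(J_{ij})_{\alpha\beta}$ is $1$ if $(\alpha,\beta)=(i,j)$ and $0$ otherwise. Differentiating (6) once thus gives

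$$q_{ij}(X)=2\sum_{\alpha<\beta}\big\langle R_{\alpha\beta}(X),\,\mathrm DR_{\alpha\beta}(X)(XJ_{ij})\big\rangle=2\|V_{ij}(I)\|^2\,\omega_{ij}+\mathcal O(\delta^2). \tag{16}$$

By Lemma 3 and (7),

$$\Delta_{ij}(X)=2\|V_{ij}(I)\|^2+\mathcal O(\delta). \tag{17}$$

Lemma 2 allows us to divide (16) by (17) for small $\delta$. We obtain $\widetilde\Omega(X)=-\Omega+\mathcal O(\delta^2)$, and so

$$\mathcal A(X)=\exp(\Omega)\exp\big(-\Omega+\mathcal O(\delta^2)\big)=I+\mathcal O(\delta^2).$$

Since $\|X-I\|_{\mathrm F}=\delta+\mathcal O(\delta^2)$, this proves (15) for some $r,C>0$. Finally, decrease $r$ so that $Cr\le1/2$. Each step then at least halves the distance to $X^*$. The iterates therefore stay within distance $r$, converge to $X^*$, and satisfy (15) at every step. ■

The two remarks below are by-products, and are not needed for the theorem.

*Remark 1:* The approximate Hessian is positive definite on all of $O(m)$. Indeed, if $\Delta_{ij}(X)=0$, then Lemma 3 and the argument of Lemma 2 show that $y_i=x_i^\top s$ and $y_j=x_j^\top s$ are both Gaussian. Cramér's theorem [15, Section XV.8] states that if a finite sum of independent random variables is Gaussian, then each summand is Gaussian or constant. Since at most one source is Gaussian, $x_i$ and $x_j$ would be multiples of the same coordinate vector, contradicting orthonormality. The population iteration is thus defined everywhere. Moreover,

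$$\mathrm DH(X)\big(X\widetilde\Omega(X)\big)=-\sum_{i<j}\frac{q_{ij}(X)^2}{\Delta_{ij}(X)},$$

so its direction is a descent direction at every noncritical point. □

*Remark 2:* We used only that $\rho$ is a symmetric probability measure with full support and finite fourth moment. Theorem 1 therefore holds for every kernel $\phi(a)=\int e^{\mathrm ita}\rho(dt)$ with such a measure, for instance $\phi(a)=1/(1+a^2)$. □

## V. CONCLUSION

We have proved local quadratic convergence of FastKICA, and the diagonal form and nondegeneracy of the Hessian at independence, assuming only independent sources of finite variance, at most one of them Gaussian. The argument is organised around the function $V_{ij}$. At independence it is the derivative of the pairwise residual, and it vanishes only for a pair of Gaussian sources. At every point of $O(m)$, twice its squared norm is the denominator used by the algorithm.

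Like the result of [11], the theorem concerns the population contrast. For a finite sample the residual is generally nonzero at the minimiser. It would be of interest to use (6) and (13) to quantify the rate of convergence in that case.
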